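# Subdifferential characterization of approximate convexity: a short proof by doubling the variable

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis, Jules and Lassonde proved that a lower semicontinuous function $f$ on a Banach space is (directionally) approximately convex at a point exactly when its Clarke subdifferential is (directionally) submonotone there. We give a short proof of this theorem which uses no mean value theorem. It applies Ekeland's principle to a penalization of $tf(u)+(1-t)f(v)$ and moves $u$ and $v$ towards their barycenter. The same device gives the three-points inequality of these authors and, with another penalty, covers subdifferentials that satisfy only an approximate optimality rule.

**Key words** Approximate convexity, submonotone operator, Clarke subdifferential, Ekeland's principle, doubling of variables.

**AMS Subject Classification** *Primary* 26B25, 49J52; *Secondary* 47H05.

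## 1 Introduction

A lower semicontinuous function on a Banach space is convex precisely when its Clarke subdifferential is monotone (Correa, Jofré and Thibault [4, 5]). Allowing small first order errors near a point turns these two properties into the approximate convexity of Ngai, Luc and Théra [11] and the submonotonicity that goes back to Spingarn [14] (see Section 3 for the definitions). The equivalence survives this relaxation. It was proved for locally Lipschitz functions by Daniilidis and Georgiev [6], and for lower semicontinuous functions, in both a plain and a directional form, by Daniilidis, Jules and Lassonde [7, Theorem 5]. The plain form is also due to Ngai and Penot [12].

The difficult implication leads from the subdifferential to the function. In [12] it rests on an approximate mean value theorem of Zagrodny's type [15]. In [7] it rests on a three-points inequality, obtained by running the proof of Zagrodny's theorem on two adjacent segments, matching the two penalties and passing to the limit along two sequences of subgradients. For the convex case, Ivanov and Zlateva [9] replace the mean value theorem by barrier functions, which they use in two separate minimization arguments to write $f$ as a supremum of affine functions.

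In this note we prove the whole of [7, Theorem 5] with one penalized minimization problem and one pair of subgradients (see Theorem 3). The idea is visible for smooth $f$. When $u$ and $v$ both move towards their barycenter $tu+(1-t)v$, the quantity $tf(u)+(1-t)f(v)$ changes at the rate
$$t(1-t)\langle f'(u)-f'(v),v-u\rangle,$$
which is just what submonotonicity bounds from above. So if we add a suitable multiple of $\|u-v\|$ and minimize with the barycenter fixed, the two points must merge. Comparing the minimum with the initial value gives approximate convexity. To carry this out for lower semicontinuous $f$ we quote only Ekeland's principle and the basic optimality rule for the Clarke subdifferential, both of which are also used in [7].

Several ingredients come from earlier work. Proving convexity through an extremal problem in several copies of the variable is a classical method for elliptic equations: see Korevaar [10] and, for minimization with a fixed barycenter, Alvarez, Lasry and Lions [1]. Penalizing by the distance to a segment before applying Ekeland's principle is taken from [2, 7]. Our last step, in which almost minimizers are forced to a given point and lower semicontinuity concludes, has a counterpart in [9, Theorem 6].

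The proof is entirely contained in Sections 2 and 3. The last two sections are complements, which recover the three-points inequality and the extension to other subdifferentials given in [7].

## 2 A subgradient estimate for pairs of points

Let $X$ be a real Banach space with dual $X^*$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. We write $B(x,\delta)$ for an open ball, $[x,y]$ and $(x,y)$ for closed and open segments when no confusion with pairs is possible, and $d_S$ for the distance to a set $S$. The notation $x'\to_f x$ means that $x'\to x$ and $f(x')\to f(x)$. The *Clarke subdifferential* $\partial_Cf(x)$ is empty if $f(x)=+\infty$. Otherwise it consists of the $x^*\in X^*$ such that, for all $h\in X$,
$$\langle x^*,h\rangle\le f'_{CR}(x;h):=\sup_{\lambda>0}\ \limsup_{\substack{s\searrow0\\ x'\to_f x}}\ \inf_{h'\in B(h,\lambda)}\frac{f(x'+sh')-f(x')}{s}. \tag{1}$$
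This definition is unchanged under an equivalent renorming.

The following two standard facts hold in every Banach space $Z$. The first is [8, Theorem 1.1].

**Ekeland's Principle:** *Let $C\subset Z$ be closed, let $G:C\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below and finite at $a\in C$, and let $\sigma>0$. Then there is $p\in C$ which minimizes $G+\sigma\|\cdot-p\|$ on $C$ and satisfies $G(p)\le G(a)$ and $\sigma\|p-a\|\le G(a)-\inf_CG$.*

The bound on $\|p-a\|$ will be needed only in Section 4. The second fact is the rule $0\in\partial_CF(p)+\partial_C\psi(p)$, with the subgradient inequality for $\psi$ written out (see [13, Theorem 2] or [3, Corollary 1 of Theorem 2.9.8]).

**Optimality Rule:** *Let $F:Z\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $\psi:Z\to\mathbb R$ be convex and Lipschitz. If $F+\psi$ has a finite local minimum at $p$, then some $p^*\in\partial_CF(p)$ satisfies $\langle p^*,q-p\rangle\ge\psi(p)-\psi(q)$ for all $q\in Z$.*

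Now fix distinct points $x,y\in X$ and $t\in(0,1)$, and put $z:=tx+(1-t)y$ and $\tau:=t(1-t)$. On $Z:=X\times X$ define
$$\|(u,v)\|:=t\|u\|+(1-t)\|v\|,\qquad F(u,v):=tf(u)+(1-t)f(v).$$
Let $I$ be the segment of $Z$ joining the pair $(z,z)$ to the pair $(x,y)$:
$$I:=\{(z+s(x-z),\,z+s(y-z))\mid 0\le s\le1\}.$$
Both terms of $F$ are lower semicontinuous, so wherever $F$ is finite,
$$(u',v')\to_F(u,v)\quad\Longrightarrow\quad u'\to_fu\ \text{ and }\ v'\to_fv. \tag{2}$$
To a pair $p=(u,v)$ we associate its barycenter $w:=tu+(1-t)v$ and the pair $\hat p:=(w,w)$. Then
$$\hat p-p=\big((1-t)(v-u),\,t(u-v)\big),\qquad\|\hat p-p\|=2\tau\|u-v\|. \tag{3}$$

**Lemma 1 (Moving towards the barycenter)** *Let $\varphi:Z\to\mathbb R$ be convex, Lipschitz and zero on the diagonal, and let $K,\sigma>0$. If $F+\tau\varphi+Kd_I+\sigma\|\cdot-p\|$ has a finite local minimum at $p=(u,v)$, then there are $u^*\in\partial_Cf(u)$ and $v^*\in\partial_Cf(v)$ with*
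$$\langle u^*-v^*,v-u\rangle\ge\varphi(p)-2\sigma\|u-v\|. \tag{4}$$

**Proof.** Every pair in $I$ has barycenter $z$, so the triangle inequality gives
$$d_I(p)\ge\|w-z\|=\|\hat p-(z,z)\|\ge d_I(\hat p).$$
Apply the Optimality Rule with $\psi:=\tau\varphi+Kd_I+\sigma\|\cdot-p\|$ and $q:=\hat p$, and write $p^*=(tu^*,(1-t)v^*)$. By (3),
$$\tau\langle u^*-v^*,v-u\rangle=\langle p^*,\hat p-p\rangle\ge\psi(p)-\psi(\hat p)\ge\tau\varphi(p)-2\sigma\tau\|u-v\|,$$
which is (4).

To see that $u^*\in\partial_Cf(u)$, let $h\in X$. Restricting the infimum that defines $F'_{CR}(p;(h,0))$ to directions $(h',0)$ and using (2), we get
$$t\langle u^*,h\rangle\le F'_{CR}(p;(h,0))\le t f'_{CR}(u;h).$$
In the same way, $v^*\in\partial_Cf(v)$. ∎

## 3 Equivalence of approximate convexity and submonotonicity

Let $T:X\rightrightarrows X^*$ be a set-valued operator. For $\varepsilon\ge0$, consider two conditions on a pair of points $x,y\in X$:
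$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\|\quad\text{for all }t\in(0,1), \tag{$A_\varepsilon$}$$
$$\langle x^*-y^*,y-x\rangle\le\varepsilon\|x-y\|\quad\text{for all }x^*\in T(x),\ y^*\in T(y). \tag{$M_\varepsilon$}$$
Given $x_0\in X$, $\delta>0$ and a unit vector $d$, set
$$\Omega_\delta:=\{(x,y)\mid x,y\in B(x_0,\delta),\ x\ne y\},\qquad \Omega_{\delta,d}:=\Big\{(x,y)\in\Omega_\delta\ \Big|\ \frac{x-y}{\|x-y\|}\in B(d,\delta)\Big\}.$$
Both sets are open in $X\times X$.

**Definition 2 (Approximate convexity and submonotonicity)** The function $f$ is *approximately convex at* $x_0$ if for each $\varepsilon>0$ condition $(A_\varepsilon)$ holds on some $\Omega_\delta$. It is *directionally approximately convex at* $x_0$ if for each $\varepsilon>0$ and each unit vector $d$ this condition holds on some $\Omega_{\delta,d}$. Replacing $(A_\varepsilon)$ by $(M_\varepsilon)$ defines *submonotonicity* and *directional submonotonicity* of $T$ at $x_0$.

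These are the notions used in [7]. Since $\delta$ may be decreased, it does not matter whether the balls are open or closed.

**Theorem 3 (Daniilidis–Jules–Lassonde)** *Let $X$ be a Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous function and $x_0$ any point of $X$. Then* (i) *and* (ii) *are equivalent:*

(i) *$f$ is (directionally) approximately convex at $x_0$;*

(ii) *$\partial_Cf$ is (directionally) submonotone at $x_0$.*

**Proof.** Take $T=\partial_Cf$. Let $\Omega$ stand for $\Omega_\delta$ in the plain case and for $\Omega_{\delta,d}$ in the directional case.

(ii) ⇒ (i). Suppose that $(M_\varepsilon)$ holds on $\Omega$. By lower semicontinuity we may decrease $\delta$ so that $f$ is bounded below on the closure $\bar B$ of $B(x_0,\delta)$. We prove $(A_\varepsilon)$ on $\Omega$.

Let $(x,y)\in\Omega$ and $t\in(0,1)$. We may assume that $f(x)$ and $f(y)$ are finite. With the notation of Section 2, fix $\sigma>0$ and put
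$$\varphi(u,v):=(\varepsilon+3\sigma)\|u-v\|,\qquad H:=F+\tau\varphi.$$
For each $n\ge1$, Ekeland's Principle, started at the pair $(x,y)$, gives a point $p_n$ which minimizes $H+nd_I+\sigma\|\cdot-p_n\|$ on $\bar B\times\bar B$ and satisfies
$$H(p_n)+nd_I(p_n)\le H(x,y). \tag{5}$$
Since $H$ is bounded below on $\bar B\times\bar B$, we have $d_I(p_n)\to0$. As $I$ is compact, a subsequence of $(p_n)$ converges to some $\bar p\in I$.

Suppose that $\bar p\ne(z,z)$. The two entries of $\bar p$ lie in $[x,y]$ and their difference is a positive multiple of $x-y$, so $\bar p\in\Omega$. Hence some $p_n=(u,v)$ lies in $\Omega$. In particular, $u\ne v$ and $p_n$ is interior to $\bar B\times\bar B$. Lemma 1 then gives $u^*\in\partial_Cf(u)$ and $v^*\in\partial_Cf(v)$ with
$$\langle u^*-v^*,v-u\rangle\ge(\varepsilon+\sigma)\|u-v\|,$$
contrary to $(M_\varepsilon)$.

Thus $\bar p=(z,z)$. By (5) and the lower semicontinuity of $H$,
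$$f(z)=H(z,z)\le H(x,y)=tf(x)+(1-t)f(y)+(\varepsilon+3\sigma)t(1-t)\|x-y\|.$$
Letting $\sigma\searrow0$ gives $(A_\varepsilon)$.

(i) ⇒ (ii). For this easy implication we use the computation of [7, Proposition 3]. Suppose that $(A_\varepsilon)$ holds on $\Omega$, and let $(x,y)\in\Omega$, $x^*\in\partial_Cf(x)$ and $y^*\in\partial_Cf(y)$. If $x'$ is near $x$ and $f(x')$ is finite, then $(x',y)\in\Omega$, so
$$\frac{f(x'+s(y-x'))-f(x')}{s}\le f(y)-f(x')+\varepsilon\|y-x'\|\qquad(0<s<1).$$
Taking $h=y-x$ and $h'=y-x'$ in (1), we obtain
$$\langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\|x-y\|.$$
Perturbing $y$ instead of $x$ gives $\langle y^*,x-y\rangle\le f(x)-f(y)+\varepsilon\|x-y\|$. Adding the two inequalities proves $(M_{2\varepsilon})$ on $\Omega$. ∎

**Remark.** The proof of (ii) ⇒ (i) allows $\varepsilon=0$, and the ball can be replaced by any open convex set on whose closure $f$ is bounded below. By compactness, every segment lies in such a set. So the same argument proves the theorem of [4, 5] that $f$ is convex whenever $\partial_Cf$ is monotone.

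## 4 The three-points inequality as a by-product

Choosing a linear $\varphi$ in Lemma 1 gives [7, Theorem 1]. It also shows that the two limit points can be taken to be the images of $x$ and $y$ under one homothety centered at $z$.

**Proposition 4 (Three-points inequality)** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at two distinct points $x,y$. Let $z$ lie strictly between them, and let $r\le f(z)$ be a real number. Then there are $s\in(0,1]$, sequences $x_n\to_f z+s(x-z)$ and $y_n\to_f z+s(y-z)$, and subgradients $x_n^*\in\partial_Cf(x_n)$, $y_n^*\in\partial_Cf(y_n)$ such that*
$$\liminf_n\Big\langle x_n^*-y_n^*,\frac{y_n-x_n}{\|y_n-x_n\|}\Big\rangle\ge\alpha:=\frac{r-f(x)}{\|z-x\|}+\frac{r-f(y)}{\|z-y\|}.$$

**Proof.** Write $z=tx+(1-t)y$ and choose $e^*\in X^*$ with $\langle e^*,y-x\rangle=\alpha\|y-x\|$. Put $\varphi(u,v):=\langle e^*,v-u\rangle$ and $H:=F+\tau\varphi$. Since $\|z-x\|=(1-t)\|y-x\|$ and $\|z-y\|=t\|y-x\|$, we have $H(x,y)=r\le H(z,z)$. So $H$ attains its minimum over $I$ at some $\bar p\ne(z,z)$, which determines $s$.

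Let $C$ be a closed neighborhood of $I$ on which $H$ is bounded below. The numbers $\eta_n:=H(\bar p)-\inf_C(H+nd_I)$ decrease to a limit $\eta\ge0$. Choose $q_n\in C$ with
$$H(q_n)+nd_I(q_n)\le H(\bar p)-\eta_n+1/n.$$
Then $d_I(q_n)\to0$, and a cluster point $q\in I$ of $(q_n)$ satisfies $H(q)\le H(\bar p)-\eta$. Hence $\eta=0$.

Apply Ekeland's Principle to $H+nd_I$ on $C$, starting at $\bar p$, with $\sigma_n:=\sqrt{\eta_n}+1/n$. The resulting points $p_n=(x_n,y_n)$ satisfy $\|p_n-\bar p\|\le\sqrt{\eta_n}$ and $H(p_n)\le H(\bar p)$. By lower semicontinuity $p_n\to_F\bar p$, and (2) gives the required convergence of $x_n$ and $y_n$. For large $n$ the point $p_n$ is interior to $C$, so Lemma 1 provides subgradients with
$$\langle x_n^*-y_n^*,y_n-x_n\rangle\ge\langle e^*,y_n-x_n\rangle-2\sigma_n\|y_n-x_n\|.$$
To conclude, divide by $\|y_n-x_n\|$ and use $y_n-x_n\to s(y-x)$. ∎

## 5 Other subdifferentials

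In [7, Section 5] the characterization is extended to abstract subdifferentials $\partial\subset\partial_C$ on the spaces called there $\partial$-appropriate. In that setting the operator $T=\partial f$ has, by definition, the following property.

**Approximate Optimality Rule:** *If $\psi:X\to\mathbb R$ is convex and Lipschitz and $f+\psi$ has a finite local minimum at $u$, then there are $u_k\to_fu$, $u_k^*\in T(u_k)$ and subgradients $\xi_k^*$ of $\psi$ at points $u_k'\to u$ such that $\|u_k^*+\xi_k^*\|\to0$.*

This rule concerns $X$ and not $X\times X$. We therefore replace $d_I$ by a penalty which lets us vary $u$ and $v$ one at a time.

**Proposition 5 (Abstract version)** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $T$ satisfy the Approximate Optimality Rule for $f$. If $T$ is (directionally) submonotone at $x_0$, then $f$ is (directionally) approximately convex at $x_0$. The converse holds if $T\subset\partial_Cf$.*

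**Proof.** The converse follows from Theorem 3. For the direct statement, note first that the sequence $(u_k^*)$ in the rule is bounded. Moreover, the subgradient inequality gives $\liminf_k\langle u_k^*,sh\rangle\ge\psi(u)-\psi(u+sh)$ for $h\in X$ and $s>0$. Dividing by $s$ and letting $s\searrow0$, we get
$$\liminf_k\langle u_k^*,h\rangle\ge-\psi'(u;h). \tag{6}$$

Keep the notation of Section 2. Choose $e^*\in X^*$ with $\langle e^*,y-x\rangle=\|y-x\|$, and put $D:=d_{[x,y]}$ and $\theta(s):=\sqrt{1+s^2}-1$. For $p=(u,v)$ with barycenter $w$, define
$$g(p):=\theta(\langle e^*,w-z\rangle)+\theta(\max\{\langle e^*,u-v\rangle,0\}),\qquad P(p):=tD(u)+(1-t)D(v)+g(p).$$
The function $g$ is nonnegative, convex, Lipschitz and differentiable, and $g(\hat p)\le g(p)$. We have $P(p)=0$ exactly when $u,v\in[x,y]$, $w=z$ and $v-u$ is a nonnegative multiple of $y-x$, that is, when $p\in I$. By compactness of $[x,y]$, every sequence along which $P\to0$ has a cluster point in $I$.

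Now follow the proof of (ii) ⇒ (i), with $P$ in place of $d_I$ and with
$$\varphi(u,v):=(\varepsilon+3\sigma)\langle e^*,v-u\rangle,$$
which agrees on $I$ with the earlier $\varphi$. Only the exclusion of $\bar p\ne(z,z)$ needs a new argument. In that case, by continuity, some $p=p_n=(u,v)$ lies in $\Omega$ and satisfies $\varphi(p)>(\varepsilon+2\sigma)\|u-v\|$.

Put $\gamma:=\tau\varphi+ng$. Freezing $v$, we see that $f+nD+t^{-1}\gamma(\cdot,v)+\sigma\|\cdot-u\|$ has a finite local minimum at $u$. Freezing $u$ gives the analogous statement at $v$, with $1-t$ in place of $t$. By (6) and the convexity of $D$, the corresponding sequences satisfy
$$\begin{aligned}
\liminf_k\langle u_k^*,v-u\rangle&\ge n(D(u)-D(v))-t^{-1}\langle\nabla_1\gamma(p),v-u\rangle-\sigma\|u-v\|,\\
\liminf_k\langle v_k^*,u-v\rangle&\ge n(D(v)-D(u))-(1-t)^{-1}\langle\nabla_2\gamma(p),u-v\rangle-\sigma\|u-v\|.
\end{aligned}$$
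Add these inequalities. The terms in $D$ cancel. By (3) and the convexity of $\gamma$, the gradient terms sum to
$$-\tau^{-1}\langle\nabla\gamma(p),\hat p-p\rangle\ge\tau^{-1}(\gamma(p)-\gamma(\hat p))\ge\varphi(p).$$
Since $(u_k^*)$ and $(v_k^*)$ are bounded, it follows that
$$\liminf_k\langle u_k^*-v_k^*,v_k-u_k\rangle\ge\varphi(p)-2\sigma\|u-v\|>\varepsilon\|u-v\|.$$
This contradicts $(M_\varepsilon)$, because $(u_k,v_k)$ tends to $(u,v)$ and so lies in $\Omega$ for large $k$. ∎
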